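\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\begin{frontmatter}

\title{Lower bounds for analysis-based sparse regression with arbitrarily redundant preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When covariates are strongly correlated, the Lasso can often be repaired by penalizing $\|\Phi w\|_1$ for a suitable analysis operator, or preconditioner, $\Phi$. A signal distribution that defeats every invertible $\Phi$ is known. For redundant $\Phi$, the best such result leaves a success probability of one half and restricts the number of rows. We remove both limitations. For every $\eta>0$ and $k\geq C_\eta\log n$, we construct a covariance and a distribution of $k$-sparse signals in $\R^n$ on which every analysis operator, with any number of rows, succeeds with probability $\exp(-\Omega(k))$ from $(1-\eta)n$ noiseless Gaussian samples. Guessing the support does as well, up to the constant in the exponent. Constant sparsity already forces $n^{1-\eta}$ samples, and both bounds extend to convex ridge penalties. We then prove a lower bound on the prediction error: with $m$ noisy samples and $3$-sparse signals, no analysis operator improves on the slow rate $m^{-1/2}$ by more than logarithmic factors. Finally, we give a polynomial-time algorithm for partial sparse recovery under adversarial erasures, answering a question of Kelner, Koehler, Meka and Rohatgi.
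\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

\emph{Sparse linear regression} is the task of learning a $k$-sparse vector $w^*\in\R^n$ from $m$ responses to covariates drawn from $N(0,\Sigma)$. Exhaustive search over supports needs $O(k\log n)$ samples for every $\Sigma$. The Lasso \cite{lasso} matches this when $\Sigma$ is well conditioned \cite{rwy}, but it can fail badly otherwise. Understanding which convex programs cope with ill-conditioned covariates is a basic problem of high-dimensional learning \cite{zwj}, \cite{kkmr21}, \cite{kkmr24}.

A natural remedy is to replace $\|w\|_1$ by $\|\Phi w\|_1$, where $\Phi\in\R^{N\times n}$ is adapted to the problem. This program is known as the generalized Lasso \cite{genlasso}, as $\ell_1$-analysis minimization \cite{elad}, and as the \emph{preconditioned Lasso} \cite{kkmr21}. It is nearly sample-optimal whenever the graphical model of the covariates has small treewidth, regardless of the condition number \cite{kkmr21}. In signal processing, $\Phi$ is often \emph{redundant}, meaning $N>n$, and is learned from examples \cite{yaghoobi}, sometimes together with convex functions that replace the absolute value \cite{goujon}.

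The limits of this approach were studied by Kelner, Koehler, Meka and Rohatgi \cite{kkmr21}, \cite{kkmr22}. They found a covariance and a signal distribution on which every \emph{invertible} preconditioner fails with high probability. For redundant preconditioners, they obtained failure probability $1/2-o(1)$, under a bound on $N$. This leaves open whether a highly redundant operator, or the better of just two redundant operators, always succeeds. Moreover, their lower bounds concern exact recovery of signals of growing sparsity, so they do not determine the prediction error under noise.

In this paper, we show that no amount of redundancy suffices. Our results are the following.
\begin{enumerate}
\item In Theorem~\ref{exact}, we give a covariance and a distribution of $k$-sparse signals on which every convex ridge penalty, with any $N$, achieves exact recovery with probability $\exp(-\Omega(k))$. This holds up to $(1-\eta)n$ samples when $k\geq C_\eta\log n$, and up to $n^{1-\eta}$ samples for every $k$ above a constant. The proof sums one inequality over the rows of $\Phi$ and takes no union bound over them, which is why $N$ does not appear.
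\item In Theorem~\ref{slow}, we give a covariance on which every preconditioned Lasso has prediction error $\sigma m^{-1/2}$, up to logarithmic factors, for some $3$-sparse signal and all tuning parameters. Here $\sigma$ is the noise level. To our knowledge, this is the first slow-rate lower bound that survives arbitrary preconditioning.
\item In Section~\ref{partial}, we use the same combinatorial tools to solve the algorithmic open question of \cite{kkmr22} on sparse recovery with erased measurements.
\end{enumerate}

\noindent\textit{Notation.} We write $[n]=\{1,\dots,n\}$ and $e_i$ for the standard basis vectors. The restriction of $\alpha$ to an index set $S$ is $\alpha_S$, and
\[
F_\alpha(t)=\max_{|S|\leq t}\|\alpha_S\|_1 .
\]
The $j$th row of a matrix $M$, viewed as a column vector, is $M_j$. The spectral and Frobenius norms are $\|\cdot\|_{2\to2}$ and $\|\cdot\|_F$, and $\|w\|_\Sigma^2=w^T\Sigma w$. The one-sided derivative of a convex function $R$ at $w$ in direction $v$ is $R'(w;v)$. The positive constants $c,C$ may change from line to line. They depend only on $\eta$ in the results on exact recovery, and they are absolute in the results on prediction.

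\section{Background on preconditioning and ridge penalties}\label{background}

\subsection{Separable penalties and preconditioners}

We observe $X\in\R^{m\times n}$, whose rows are independent $N(0,\Sigma)$ vectors with $\Sigma\succ0$, and
\begin{equation}\label{model}
y=Xw^*+\sigma\xi,\qquad \xi\sim N(0,I_m).
\end{equation}
The objects $X$, $\xi$ and $w^*$ are independent. The prediction error of an estimate $\hat w$ is $\|\hat w-w^*\|_\Sigma^2$. If $\sigma=0$, then $2k$ samples determine a $k$-sparse $w^*$ almost surely. If $\sigma>0$, best subset selection has prediction error $O(\sigma^2k\log(n)/m)$ with high probability once $m\geq Ck\log n$; see, e.g., \cite{kkmr24}.

Zhang, Wainwright and Jordan \cite{zwj} constructed a fixed design on which every convex penalty of the form $\sum_i\rho_i(w_i)$ has error at least of order $\sigma m^{-1/2}$. As noted in \cite{kkmr22}, a change of basis makes their example easy. Lower bounds for particular analysis operators, such as total variation \cite{caixu}, likewise say nothing about other operators.

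The first lower bound against all preconditioners is in \cite{kkmr21}. There the hard signal depends on $\Phi$. The strongest bounds for a \emph{fixed signal distribution} that we know of are Theorems 1.2 and 1.3 of \cite{kkmr22}, both for $\sigma=0$ and $m=o(n)$. The first shows that invertible preconditioners fail with probability $1-o(1)$ at polylogarithmic sparsity. The second shows that, for $k\geq\log^{12}n$, preconditioners with $N\leq\exp(k/\log^{10}n)$ fail with probability at least $1/2-o(1)$.

\subsection{Ridge penalties}

We work with a class that contains the preconditioned Lasso and also allows other convex profiles.

\begin{definition}\label{ridge}
A \emph{ridge penalty} with analysis operator $\Phi\in\R^{N\times n}$ is a function
\[
R(w)=\sum_{l=1}^N\rho_l(\ip{\Phi_l}{w}),
\]
where every $\rho_l:\R\to[0,\infty)$ is convex, even, and zero exactly at the origin. It is an \emph{$\ell_1$-analysis penalty} if $R(w)=\|\Phi w\|_1$.
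\end{definition}

No assumption is made on the rank, the scaling or the frame bounds of $\Phi$. The penalty may depend on $\Sigma$, $m$, $\sigma$ and the law of $w^*$. It may also be learned from any amount of training data independent of the instance \eqref{model}.

\begin{definition}\label{solutions}
We say that $R$ \emph{recovers} $w^*$ if $w^*$ is the unique minimizer of $R$ on $\{w:Xw=Xw^*\}$. We call $\hat w$ an \emph{$R$-regularized solution} if
\[
\|y-X\hat w\|_2\leq\|y-Xw\|_2\quad\text{whenever}\quad R(w)\leq R(\hat w).
\]
\end{definition}

For every $\lambda\geq0$, all minimizers of $\|y-Xw\|_2^2+\lambda R(w)$ and of $\|y-Xw\|_2+\lambda R(w)$ are $R$-regularized solutions. So are all least squares solutions subject to $R(w)\leq\lambda$.

\section{Lower Bounds for Ridge Penalties}\label{mainsec}

Both of our instances contain two kinds of sparse signals: coordinate vectors, and the parity checks of a linear code over $\R$. If the penalty is large on the checks, then a dense vector fits the data more cheaply than the signal. If it is small on the checks, then the rows of $\Phi$ are close to codewords on average. Codewords are spread out, so the penalty then favors dense vectors over coordinate vectors as well.

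\subsection{Expanders with erased rows}\label{expsec}

For $M\in\{0,1\}^{p\times n}$ and $S\subset[n]$, let $\mathcal N(S)$ be the set of rows whose support meets $S$.

\begin{definition}\label{expander}
Let $r\geq2$ be an integer and $0<h\leq\Delta/32$. We call $M$ a \emph{$(\Delta,h,r)$-expander} if each column has at most $\Delta$ ones and $|\mathcal N(S)|\geq(\Delta-h)|S|$ whenever $|S|\leq r$.
\end{definition}

Subtracting $|\mathcal N(S)|$ from the number of ones in the columns $S$ gives
\begin{equation}\label{collisions}
\sum_{j\in\mathcal N(S)}\big(|S\cap\supp M_j|-1\big)\leq h|S|\qquad\text{for }|S|\leq r.
\end{equation}
The following existence statement is standard.

\begin{lemma}[Proof in the supplementary material]\label{existence}
For all integers $s\geq\Delta\geq64$ there is $\delta_0\in(0,1/s]$ such that, for all large $n$, there is a $(\Delta,2,\lfloor\delta_0n\rfloor)$-expander with $n$ columns and $\Delta\lceil n/s\rceil$ rows, each row having at most $s$ ones.
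\end{lemma}

A penalty may be large on a constant fraction of the checks, so we need to discard rows. We do this by greedy pruning, in the manner of the closure operations of proof complexity \cite{ahi}.

\begin{lemma}\label{pruning}
Let $M$ be a $(\Delta,h,r)$-expander and let $B$ be a set of fewer than $r\Delta/4$ rows. One can find in polynomial time sets $I\subset[n]$ and $J\subset[p]\setminus B$ such that $n-|I|\leq4|B|/\Delta$, every row in $J$ is supported in $I$, and every column in $I$ has at least $\Delta/2$ ones in the rows $J$.
\end{lemma}

\begin{proof}
Start from $I=[n]$ and $J=[p]\setminus B$. While some $i\in I$ has fewer than $\Delta/2$ ones in $J$, remove $i$ from $I$ and remove the rows containing it from $J$. The last two properties hold when this process stops. Let $S$ consist of the first $t\leq r$ removed columns. Every row of $\mathcal N(S)$ lies in $B$ or was removed in one of these $t$ steps. Hence
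\[
\tfrac34\Delta t\leq|\mathcal N(S)|\leq|B|+\tfrac12\Delta t,
\]
so $t\leq4|B|/\Delta<r$. Thus the process never reaches step $r$, and it removes at most $4|B|/\Delta$ columns.
\end{proof}

We denote by $M'$ the submatrix of $M$ with rows $J$ and columns $I$. The next lemma is a localized form of the null space argument of \cite{berinde}.

\begin{lemma}[Proof in the supplementary material]\label{spread}
In the setting of Lemma~\ref{pruning}, suppose that each row of $M$ has at most $s$ ones. Then, for all $\alpha\in\R^I$ and all integers $1\leq t\leq r/2$,
\begin{equation}\label{growth}
F_\alpha(t)\leq\frac{8h}{\Delta}F_\alpha(\Delta st)+\frac4\Delta\|M'\alpha\|_1 .
\end{equation}
In particular,
\begin{equation}\label{nsp}
F_\alpha(\lfloor r/2\rfloor)\leq\frac14\|\alpha\|_1+\frac4\Delta\|M'\alpha\|_1 .
\end{equation}
\end{lemma}

\subsection{A hard instance for exact recovery}\label{instance}

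Fix $\eta\in(0,1)$. For an integer $\Delta\geq64$, put
\[
s=\Big\lceil\frac{16\Delta}{\eta}\Big\rceil,\qquad\beta=\frac{\log(\Delta/16)}{\log(\Delta s)} .
\]
Then $\beta<1/2$, and $\beta\to1/2$ as $\Delta\to\infty$. We fix $\Delta$ so that $2\beta\geq1-\eta$. Let $M\in\{0,1\}^{p\times n}$ be given by Lemma~\ref{existence}, and set
\[
r=\lfloor\delta_0n\rfloor,\qquad t_0=\lfloor r/2\rfloor,\qquad\gamma=t_0/n .
\]
For large $n$ we have $\gamma\geq\delta_0/3$ and $t_0\leq p\leq\eta n/8$.

Given $k\geq s+1$, let $q=\lfloor k/(s+1)\rfloor$ and take any $0<\varepsilon\leq n^{-1/2}\exp(-k)$. The covariance and the signal are
\begin{equation}\label{hard}
\Sigma=\big(I_n+\varepsilon^{-2}M^TM\big)^{-1},\qquad
w^*=\sum_{\nu=1}^q\Big(\zeta_\nu\,e_{i_\nu}+\zeta'_\nu\,\frac{M_{j_\nu}}{\varepsilon}\Big).
\end{equation}
Here $i_\nu$ is uniform on $[n]$, $j_\nu$ is uniform on $[p]$, the coefficients $\zeta_\nu,\zeta'_\nu$ are standard Gaussian, and all are independent. The form of $\Sigma$ comes from \cite{kkmr21}, and the idea of adding checks to coordinate vectors comes from \cite{kkmr22}.

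The vector $w^*$ is $k$-sparse. We call the $2q$ vectors $e_{i_\nu}$ and $M_{j_\nu}/\varepsilon$ its \emph{atoms}. Since $\Sigma\preceq I_n$ and $M\Sigma M^T\preceq\varepsilon^2I_p$, each atom has $\Sigma$-norm at most one. Therefore
\begin{equation}\label{signalnorm}
\E\big[\|w^*\|_\Sigma\,\big|\,\text{atoms}\big]\leq\sqrt{2q}.
\end{equation}
Iterating \eqref{growth} across scales, as in the spread-boosting arguments of \cite{glw}, gives a bound in the Euclidean norm.

\begin{proposition}\label{euclid}
Let $B$ be any set of $t_0$ rows of $M$, and let $I$, $M'$ be obtained by pruning. Then every $\alpha\in\R^I$ satisfies
\begin{equation}\label{l2}
\|\alpha\|_2\leq C\big(n^{-\beta}\|\alpha\|_1+\|M'\alpha\|_1\big).
\end{equation}
If $|\supp\alpha|\leq t_0$, then $\|\alpha\|_2\leq\|M'\alpha\|_1$.
\end{proposition}

\begin{proof}
Here $8h/\Delta=16/\Delta=(\Delta s)^{-\beta}\leq1/4$. Given an integer $t\leq t_0$, apply \eqref{growth} $j$ times, where $j$ is the least integer with $(\Delta s)^jt>t_0$. Summing the geometric series of error terms yields
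\[
F_\alpha(t)\leq(t/t_0)^\beta\|\alpha\|_1+\|M'\alpha\|_1 .
\]
This also holds for $t>t_0$. The $t$th largest magnitude among the entries of $\alpha$ is at most $F_\alpha(t)/t$, so
\[
\|\alpha\|_2\leq t_0^{-\beta}\|\alpha\|_1\Big(\sum_{t\geq1}t^{2\beta-2}\Big)^{1/2}+\|M'\alpha\|_1\Big(\sum_{t\geq1}t^{-2}\Big)^{1/2}.
\]
The first series converges because $\beta<1/2$, and \eqref{l2} follows. If $|\supp\alpha|\leq t_0$, then $F_\alpha(t_0)=\|\alpha\|_1$, and \eqref{nsp} gives $\|\alpha\|_2\leq\|\alpha\|_1\leq\|M'\alpha\|_1$.
\end{proof}

\subsection{Descent directions}\label{descentsec}

Let $R$ be a ridge penalty. Put $\psi_l=\rho_l'(0+)\Phi_l$, and let $Z$ be the set of $l\in[N]$ for which $\Phi_l$ is orthogonal to every atom of $w^*$. We use the seminorms
\[
Q(w)=\sum_{l=1}^N|\ip{\psi_l}{w}|,\qquad Q_Z(w)=\sum_{l\in Z}|\ip{\psi_l}{w}| .
\]
Convexity gives $Q\leq R$. The next result shows that only the rows in $Z$ can keep the minimizer at $w^*$.

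\begin{proposition}\label{descent}
Let $n$ be large and $m\leq(1-\eta)n$, and let $I\subset[n]$ be a fixed set with $n-|I|\leq\eta n/8$. For the instance \eqref{hard}, there is a random vector $u$ supported in $I$ with the following properties. Almost surely, if $R$ recovers $w^*$, then $R(w^*)\leq Q_Z(u)$. Moreover,
\begin{equation}\label{competitor}
\E\,Q_Z(u)\leq\frac{C\sqrt{qm}}{n}\;\E\sum_{l\in Z}\|(\psi_l)_I\|_2 .
\end{equation}
\end{proposition}

\begin{proof}
Given the atoms, $\ip{\Phi_l}{w^*}$ is a nondegenerate Gaussian variable for each $l\notin Z$. It is therefore almost surely a point of differentiability of $\rho_l$. With $g=\sum_{l\notin Z}\rho_l'(\ip{\Phi_l}{w^*})\Phi_l$, we obtain
\[
R'(w^*;v)=\ip gv+Q_Z(v)\quad\text{for all }v,\qquad\ip g{w^*}\geq R(w^*).
\]
The inequality follows from $t\rho_l'(t)\geq\rho_l(t)$.

Condition on the atoms and their coefficients, and define
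\[
U=\big\{v\in\ker M:\ \supp v\subset I,\ \ip vg=\ip v{w^*}=0\big\},\qquad d=\dim U .
\]
We have $d\geq n-\eta n/4-2$, and so $d-m-1\geq\eta n/2$ for large $n$. Every $v\in U$ satisfies $\Sigma v=v$. Hence, in an orthonormal basis of $U$, the restriction of $X$ to $U$ is a standard Gaussian matrix $Y\in\R^{m\times d}$. It is independent of $Xw^*$, because $v^T\Sigma w^*=0$ for $v\in U$.

Let $u$ be the vector of least Euclidean norm in $U$ with $Xu=Xw^*$. Then $u-w^*\in\ker X$ and
\[
R'(w^*;u-w^*)=-\ip g{w^*}+Q_Z(u)\leq Q_Z(u)-R(w^*).
\]
This derivative is nonnegative if $R$ recovers $w^*$, which proves the first claim.

The inverse Wishart identity $\E(YY^T)^{-1}=I_m/(d-m-1)$ gives the conditional second moment $\E\|u\|_2^2=m\|w^*\|_\Sigma^2/(d-m-1)$. The conditional law of $u$ is invariant under rotations of $U$. Since $U$ consists of vectors supported in $I$, we get
\[
\E|\ip{\psi_l}{u}|\leq\|(\psi_l)_I\|_2\,\|w^*\|_\Sigma\sqrt{\frac{m}{d(d-m-1)}}
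\leq\frac{2\sqrt m}{\eta n}\|(\psi_l)_I\|_2\,\|w^*\|_\Sigma .
\]
The set $Z$ depends only on the atoms. Summing over $l\in Z$ and using \eqref{signalnorm} proves \eqref{competitor}.
\end{proof}

\subsection{A hard instance for prediction}\label{predsec}

To bound the prediction error, we must also handle penalties that are small near the signals without being small at the signals. For this we use a second instance, built from the fast Walsh--Hadamard transform. We need the following special case of the main theorem of \cite{gmpt}, stated with a weaker logarithmic factor.

\begin{theorem}[\cite{gmpt}]\label{walsh}
Let $H$ be the orthogonal Walsh--Hadamard matrix of order $n_0=2^D\geq4$. There is a set $E\subset[n_0]$ of size $n_0/2$ such that
\[
\|x\|_2\leq CD\,n_0^{-1/2}\|Hx\|_1\qquad\text{for all $x$ supported in $E$}.
\]
\end{theorem}

Given a large $m$, put $L=\log m$ and choose $n_0=2^D\in[2m,4m)$. Let $d=n_0/2$ and $n=(D+1)n_0$, so that $m\leq d<2m$ and $n\leq CmL$. The butterfly factorization writes $H=H_D\cdots H_1$, where each $H_t$ is orthogonal and has two nonzero entries per row. Let $K\subset\R^n$ be the space of all $z=(z^0,\dots,z^D)$ such that
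\[
z^0_i=0\quad(i\notin E),\qquad z^t=H_tz^{t-1}\quad(1\leq t\leq D).
\]
These are $n-d$ equations and $\dim K=d$. Thus $K=\ker G$ for a matrix $G\in\R^{(n-d)\times n}$ of full row rank with $3$-sparse rows. For $z\in K$ we have $\|z\|_2=\sqrt{D+1}\,\|z^0\|_2$ and $\|z\|_1\geq\|Hz^0\|_1$. Theorem~\ref{walsh} therefore gives
\begin{equation}\label{kashin}
\|z\|_2\leq\kappa\,n^{-1/2}\|z\|_1\quad\text{for all }z\in K,\qquad\text{with }\kappa= CL^2 .
\end{equation}

Let the columns of $V\in\R^{n\times d}$ be an orthonormal basis of $K$, and let $\varepsilon_0$ be the least singular value of $G$ divided by $n$. Define
\begin{equation}\label{hard2}
Tw=\big(V^Tw,\ \varepsilon_0(GG^T)^{-1}Gw\big)\in\R^d\times\R^{n-d},\qquad\Sigma=T^TT .
\end{equation}
The map $T$ is invertible and $\|T\|_{2\to2}\leq1$. Our $P=2n-d$ candidate signals are
\[
(w_1,\dots,w_P)=(e_1,\dots,e_n,\ G_1/\varepsilon_0,\dots,G_{n-d}/\varepsilon_0).
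\]
They are $3$-sparse. Since $T(G_j/\varepsilon_0)=(0,e_j)$, all of them have $\Sigma$-norm at most one. Let $\theta_1,\dots,\theta_P$ be the columns of
\[
\Theta=\begin{pmatrix}V^T&0\\0&I_{n-d}\end{pmatrix}\in\R^{n\times P}.
\]
Then $\|Tw_i-\theta_i\|_2\leq1/n$ for all $i$, and $\Theta\Theta^T=I_n$. So the $\theta_i$ form a Parseval frame of the whole space $\R^n$. As the next proof shows, this forces their linear dependencies to survive small perturbations.

\begin{proposition}\label{frame}
Let $b_1,\dots,b_P\in\R^n$ satisfy $\|b_i-\theta_i\|_2\leq\delta'$, and let $B_0$ be the matrix with columns $b_1,\dots,b_n$. There are weights $\omega_i>0$ with $\omega:=\sum_i\omega_i\leq2\kappa n(\delta'+n^{-1/2})$ such that
\begin{equation}\label{domination}
\|V^TB_0^T\phi\|_2\leq\sum_{i=1}^P\omega_i\,|\ip\phi{b_i}|\qquad\text{for every }\phi\in\R^n .
\end{equation}
\end{proposition}

\begin{proof}
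Let $B_1$ have columns $b_1,\dots,b_P$. Let $\Pi=\Theta^T\Theta$ be the orthogonal projector onto $K\times\R^{n-d}$, and let $\Pi'$ be the orthogonal projector onto the row space of $B_1$. Since $\operatorname{rank}\Pi'\leq n$ and $B_1(I_P-\Pi')=0$,
\begin{align*}
\|(I_P-\Pi)\Pi'\|_F^2&=\operatorname{rank}\Pi'-\operatorname{tr}(\Pi\Pi')\leq n-\operatorname{tr}(\Pi\Pi')\\
&=\|\Theta(I_P-\Pi')\|_F^2=\|(\Theta-B_1)(I_P-\Pi')\|_F^2\leq P\delta'^2 .
\end{align*}
Set $\omega_i=\kappa\big(n^{-1/2}+\|(I_P-\Pi)\Pi'e_i\|_2\big)$. The bound on $\omega$ follows from the Cauchy--Schwarz inequality and $P\leq2n$.

Given $\phi$, put $a=B_1^T\phi$, $\alpha=B_0^T\phi$ and $z=VV^T\alpha\in K$. Since $a=\Pi'a$,
\[
\|\alpha-z\|_2=\|(I_P-\Pi)a\|_2\leq\sum_{i=1}^P|a_i|\,\|(I_P-\Pi)\Pi'e_i\|_2 .
\]
By \eqref{kashin}, $\|V^T\alpha\|_2=\|z\|_2\leq\kappa n^{-1/2}\|\alpha\|_1+\kappa\|\alpha-z\|_2$. As $a_i=\ip\phi{b_i}$ and $\|\alpha\|_1\leq\|a\|_1$, this proves \eqref{domination}.
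\end{proof}

\subsection{Recovery and prediction lower bounds}\label{bounds}

We now prove the two main theorems.

\begin{theorem}\label{exact}
For every $\eta\in(0,1)$ there are $c,C>0$ such that the following holds for all large $n$ and all $k\geq s+1$. Let $\Sigma$ and the $k$-sparse signal $w^*$ be as in \eqref{hard}. For every ridge penalty $R$, with any $N$, and every $1\leq m\leq(1-\eta)n$,
\begin{equation}\label{exactbound}
\Prob\big(R\text{ recovers }w^*\big)\leq C\exp(-ck)\,\max\Big\{1,\frac{m}{n^{1-\eta}}\Big\}^{1/4}.
\end{equation}
The probability is over $w^*$ and $X$.
\end{theorem}

\begin{proof}
Let $B$ consist of $t_0$ rows of $M$ with the largest values of $Q(M_j)$, and let $I$, $J$, $M'$ be obtained by pruning. These objects are not random, and $n-|I|\leq t_0\leq\eta n/8$. Let $u$ be given by Proposition~\ref{descent}. Put
\[
\alpha_l=(\psi_l)_I,\qquad a=\frac1n\sum_{i\in I}Q(e_i),\qquad b=\min_{j\in B}Q(M_j),\qquad\Lambda=\max\{a,b/\varepsilon\}.
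\]
The rows in $J$ are supported in $I$ and lie outside $B$. Exchanging the order of summation gives
\begin{equation}\label{sums}
\sum_{l=1}^N\|\alpha_l\|_1=na,\qquad\sum_{l=1}^N\|M'\alpha_l\|_1=\sum_{j\in J}Q(M_j)\leq nb .
\end{equation}

\emph{Step 1: the case $a=0$.} Here $Q_Z(u)=0$, so recovery implies $R(w^*)=0$, that is, $w^*\in\ker\Phi$. Almost surely this forces all $e_{i_\nu}$ to lie in $\ker\Phi$. If $\dim\ker\Phi>m$, then $\ker\Phi\cap\ker X\neq\{0\}$ and no minimizer is unique. Otherwise $\ker\Phi$ contains at most $m$ coordinate vectors, and the probability of recovery is at most $(1-\eta)^q$. Since $q\geq k/(2s+2)$, this proves \eqref{exactbound}. From now on $a>0$.

\emph{Step 2: the signal is expensive.} We claim that, with probability at least $1-\exp(-\gamma q)$, some atom $x$ has $Q(x)\geq\Lambda/4$. If $\Lambda=b/\varepsilon$, this holds because each $j_\nu$ lies in $B$ with probability $t_0/p\geq\gamma$. Otherwise $\Lambda=a$ and $b\leq\varepsilon a$. Let $S=\{i\in I:Q(e_i)\geq a/4\}$. If $|S|\leq t_0$, then \eqref{nsp} and \eqref{sums} would give
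\[
na\leq\frac{na}4+\sum_{l=1}^N\|(\alpha_l)_S\|_1\leq\frac{na}4+\frac{na}4+\frac{4nb}{\Delta}<na .
\]
Hence $|S|>\gamma n$, and the claim follows.

Condition on the atoms and on all coefficients except that of such an atom $x$. By the triangle inequality, the values of the remaining coefficient for which $Q(w^*)\leq t$ lie in an interval of length $2t/Q(x)\leq8t/\Lambda$. The Gaussian density is at most $1/2$, so
\begin{equation}\label{smallball}
\Prob\big(Q(w^*)\leq t\big)\leq\exp(-\gamma q)+4t/\Lambda\qquad\text{for all }t>0 .
\end{equation}

\emph{Step 3: the competitor is cheap.} If $|\supp\alpha_l|>t_0$, then $l\in Z$ requires every $i_\nu$ to miss this support, which has probability at most $\exp(-\gamma q)$. If $|\supp\alpha_l|\leq t_0$, we use the last statement of Proposition~\ref{euclid}. Together with \eqref{l2}, this gives in both cases
\[
\Prob(l\in Z)\,\|\alpha_l\|_2\leq C\big(\exp(-\gamma q)\,n^{-\beta}\|\alpha_l\|_1+\|M'\alpha_l\|_1\big).
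\]
We sum over $l$ using \eqref{sums}. Since $a\leq\Lambda$ and $b\leq\varepsilon\Lambda\leq\exp(-\gamma q)n^{-\beta}\Lambda$,
\[
\E\sum_{l\in Z}\|\alpha_l\|_2\leq C\exp(-\gamma q)\,n^{1-\beta}\Lambda .
\]
By \eqref{competitor} and $2\beta\geq1-\eta$, it follows that
\begin{equation}\label{cheap}
\E\,Q_Z(u)\leq\Xi\Lambda,\qquad\text{where}\quad\Xi=C\sqrt q\,\exp(-\gamma q)\Big(\frac m{n^{1-\eta}}\Big)^{1/2}.
\end{equation}

\emph{Step 4: conclusion.} Recovery implies $Q(w^*)\leq R(w^*)\leq Q_Z(u)$ almost surely. Take $t=\Lambda\sqrt\Xi$. By \eqref{smallball}, \eqref{cheap} and Markov's inequality,
\[
\Prob(R\text{ recovers }w^*)\leq\Prob\big(Q(w^*)\leq t\big)+\Prob\big(Q_Z(u)>t\big)\leq\exp(-\gamma q)+5\sqrt\Xi .
\]
This yields \eqref{exactbound}, because $\gamma\geq\delta_0/3$ and $q\geq k/(2s+2)$.
\end{proof}

\begin{corollary}\label{lists}
There are $c',C'>0$, depending only on $\eta$, with the following property. Let $n$ be large, $k\geq C'\log n$ and $m\leq(1-\eta)n$. For any fixed list of at most $\exp(c'k)$ ridge penalties, the probability that at least one of them recovers $w^*$ is at most $\exp(-c'k)$.
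\end{corollary}

\begin{proof}
For large $C'$, the right side of \eqref{exactbound} is at most $\exp(-ck/2)$. Take $c'=c/4$ and apply a union bound.
\end{proof}

\begin{remark}\label{sharp}
Corollary~\ref{lists} is sharp in two respects. First, $n$ samples determine $w^*$ for any penalty. Second, let $\Phi$ select the coordinates outside a uniformly random set of size $m$. For every $\Sigma\succ0$, this penalty almost surely recovers any signal supported in that set. Hence, for every distribution of $k$-sparse signals with $k\leq m$, some fixed $\Phi$ succeeds with probability at least $((m-k)/n)^k$. For $m=\lfloor(1-\eta)n\rfloor$ and $C'\log n\leq k\leq m/2$, the best success probability on \eqref{hard} is therefore $\exp(-\Theta(k))$.
\end{remark}

\begin{theorem}\label{slow}
Let $m$ be larger than an absolute constant. Let $n\leq Cm\log m$, $\Sigma$ and $w_1,\dots,w_P$ be as in Section~\ref{predsec}, and let $m^{-1/2}\leq\sigma\leq1$. Suppose that either
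\begin{enumerate}
\item[(a)] $R$ is an $\ell_1$-analysis penalty with any $N$, and $\Gamma=100$; or
\item[(b)] $R$ is a ridge penalty with $N\leq\exp(\sqrt m)$, and $\Gamma=\sqrt{2\log(200N)}$.
\end{enumerate}
Then there is a $3$-sparse $w^*\in\{w_1,\dots,w_P\}$ with $\|w^*\|_\Sigma\leq1$ such that, with probability at least $0.9$, every $R$-regularized solution $\hat w$ satisfies
\begin{equation}\label{slowbound}
\|\hat w-w^*\|_\Sigma^2>\frac{\sigma}{\Gamma^2\sqrt m\,\log^8m}.
\end{equation}
\end{theorem}

\begin{proof}
We use the coordinates $\theta=Tw$. Then $X=AT$ for a standard Gaussian matrix $A\in\R^{m\times n}$. The function $R\circ T^{-1}$ is a penalty of the same type, and we denote it again by $R$. Put
\[
\delta=\frac{\sqrt\sigma}{m^{1/4}\,\Gamma L^4},\qquad\delta'=\delta+\frac1n .
\]
Thus $\delta^2$ is the right side of \eqref{slowbound}. Our assumptions give
\begin{equation}\label{ranges}
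\delta\leq m^{-1/4},\qquad\delta\leq\frac{\sigma}{\Gamma L^4},\qquad1\leq\Gamma\leq Cm^{1/4}.
\end{equation}

\emph{Step 1: choice of the signal.} Let $b_i$ minimize $R$ on the closed ball of radius $\delta$ around $Tw_i$, and let $\tau=\max_iR(b_i)$. Take $w^*=w_i$ for an index attaining this maximum, and write $\theta^*=Tw^*$. Then
\begin{equation}\label{level}
\|\theta-\theta^*\|_2\leq\delta\quad\Longrightarrow\quad R(\theta)\geq\tau .
\end{equation}
Since $\|b_i-\theta_i\|_2\leq\delta'$, Proposition~\ref{frame} provides weights $\omega_i$ whose sum satisfies
\begin{equation}\label{omega}
\omega\leq CmL^3(\delta+m^{-1/2}).
\end{equation}

\emph{Step 2: a cheap vector correlated with the noise.} The vector $g=A^T\xi/\|\xi\|_2$ is standard Gaussian in $\R^n$. Let $g_0$ consist of its first $d$ coordinates, and define
\[
v=\frac{B_0Vg_0}{\omega\Gamma}.
\]
By \eqref{domination}, $\ip{\Phi_l}v$ is a centered Gaussian variable with standard deviation at most $\mu_l/\Gamma$, where $\mu_l=\sum_i(\omega_i/\omega)|\ip{\Phi_l}{b_i}|$. By Jensen's inequality,
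\[
\sum_{l=1}^N\rho_l(\mu_l)\leq\sum_{i=1}^P\frac{\omega_i}{\omega}R(b_i)\leq\tau .
\]
In case (a), this gives $\E R(v)\leq\tau/100$. In case (b), all the inequalities $|\ip{\Phi_l}v|\leq\mu_l$ hold except with probability $2N\exp(-\Gamma^2/2)=0.01$. In both cases, $R(v)\leq\tau$ with probability at least $0.99$.

Let $\Theta_0$ consist of the first $n$ columns of $\Theta$. Then $B_0Vg_0=(g_0,0)+f$, where $f=(B_0-\Theta_0)Vg_0$ and $\E\|f\|_2^2\leq n\delta'^2$. Also $\E\ip\xi{A\theta^*}^2\leq m$. Hence each of the bounds
\[
\|f\|_2\leq10\sqrt n\,\delta',\qquad|\ip\xi{A\theta^*}|\leq10\sqrt m
\]
holds with probability at least $0.99$. By Gaussian concentration, with probability tending to one as $m\to\infty$,
\begin{gather*}
\|A\|_{2\to2}\leq3\sqrt n,\qquad\|A\theta^*\|_2\leq2\sqrt m,\\
\tfrac12\sqrt m\leq\|\xi\|_2\leq2\sqrt m,\qquad\tfrac34d\leq\|g_0\|_2^2\leq2d .
\end{gather*}
We work on the intersection of all these events, which has probability at least $0.9$. There $\|g\|_2\leq3\sqrt n$. Since $n\delta'=o(m)$ and $m\leq d<2m$, we obtain for large $m$
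\begin{equation}\label{vbounds}
\omega\Gamma\ip gv\geq\tfrac34d-30n\delta'\geq\tfrac12m,\qquad\omega\Gamma\|v\|_2\leq3\sqrt m .
\end{equation}

\emph{Step 3: the optimality condition fails.} Suppose that an $R$-regularized solution $\hat\theta$ satisfies $\|\hat\theta-\theta^*\|_2\leq\delta$. By \eqref{level}, the convex set $\{R\leq R(\hat\theta)\}$ contains $v$. As $\hat\theta$ minimizes the residual on this set,
\begin{equation}\label{optimality}
\ip{y-A\hat\theta}{Av}\leq\ip{y-A\hat\theta}{A\hat\theta}.
\end{equation}
We substitute $y-A\hat\theta=\sigma\xi-A(\hat\theta-\theta^*)$ on both sides. For the left side, \eqref{vbounds} and \eqref{ranges} give
\[
\omega\Gamma\ip{y-A\hat\theta}{Av}\geq\tfrac14\sigma m^{3/2}-27n\sqrt m\,\delta\geq\tfrac18\sigma m^{3/2}.
\]
For the right side, we drop the term $-\|A(\hat\theta-\theta^*)\|_2^2$ and use $\sigma\leq1$ to get
\begin{align*}
\ip{y-A\hat\theta}{A\hat\theta}&\leq\sigma|\ip\xi{A\theta^*}|+\big(\sigma\|\xi\|_2+\|A\theta^*\|_2\big)\|A(\hat\theta-\theta^*)\|_2\\
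&\leq10\sigma\sqrt m+12\sqrt{mn}\,\delta .
\end{align*}
Inserting these bounds and \eqref{omega} into \eqref{optimality} yields
\begin{align*}
1&\leq C\Gamma L^3\big(\delta+m^{-1/2}\big)\Big(1+\frac{\sqrt{mL}\,\delta}{\sigma}\Big)\\
&=C\Big(\Gamma L^3\delta+\frac{\Gamma L^3}{\sqrt m}+\frac{\Gamma L^{7/2}\sqrt m\,\delta^2}{\sigma}+\frac{\Gamma L^{7/2}\delta}{\sigma}\Big).
\end{align*}
By \eqref{ranges} and the definition of $\delta$, the four terms are at most $L^{-1}$, $CL^3m^{-1/4}$, $L^{-9/2}$ and $L^{-1/2}$. This is a contradiction for large $m$.
\end{proof}

\begin{remark}
On this instance, best subset selection has error $O(\sigma^2\log(m)/m)$. The event in Theorem~\ref{slow} covers all tuning parameters at once, so the bound holds even if the parameter is chosen with knowledge of $w^*$.
\end{remark}

\noindent\textbf{Comparison with related work}: Relative to \cite[Theorem 1.3]{kkmr22}, Theorem~\ref{exact} raises the failure probability from $1/2-o(1)$ to $1-\exp(-\Omega(k))$ and removes the bound on $N$. It also lowers the sparsity from $\log^{12}n$ to $O(\log n)$, reaches $(1-\eta)n$ samples, and covers all ridge penalties. The argument of \cite{kkmr22} rests on a structure lemma for the individual vectors of the preconditioner. Ours uses only the two sums in \eqref{sums}. Summing a one-dimensional inequality in this way is a familiar method for proving non-embeddability into $L_1$, and Khot and Naor \cite{khotnaor} applied it to quotients by codes.

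Theorem~\ref{slow} gives the rate of \cite{zwj}, up to logarithms, for a class closed under all linear changes of variables. The settings differ: \cite{zwj} uses a fixed design, bounds the $\ell_1$-norm of the signal, and also treats local minima of nonconvex penalties. Celentano and Montanari \cite{celentano} study other convex penalties, but for isotropic designs with $m$ proportional to $n$.

\section{Partial Recovery in Polynomial Time}\label{partial}

Suppose that an adversary erases some rows of a sparse random measurement matrix. It is shown in \cite[Theorem 1.4]{kkmr22} that all but a few coordinates of a sparse signal remain identifiable. The decoder there uses exhaustive search, and \cite[Section 1.3]{kkmr22} asks for an efficient one. Pruning followed by a linear program suffices.

\begin{theorem}\label{efficient}
Let $M$ be a $(\Delta,h,r)$-expander, let $B$ be any set of fewer than $r\Delta/4$ erased rows, and let $I$, $J$, $M'$ be obtained by pruning. Suppose that $x$ is $\lfloor r/2\rfloor$-sparse and that we observe $(y_j)_{j\notin B}$ with $\sum_{j\notin B}|y_j-(Mx)_j|\leq\epsilon$. Then $n-|I|\leq4|B|/\Delta$, and every solution $\hat x$ of
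\[
\min_{z\in\R^I}\|z\|_1\quad\text{subject to}\quad\|M'z-y_J\|_1\leq\epsilon
\]
satisfies $\|\hat x-x_I\|_1\leq32\epsilon/\Delta$.
\end{theorem}

\begin{proof}
The bound on $n-|I|$ is part of Lemma~\ref{pruning}. The rows in $J$ are supported in $I$, so $x_I$ is feasible. Put $\alpha=\hat x-x_I$. Then $\|M'\alpha\|_1\leq2\epsilon$. Since $\|\hat x\|_1\leq\|x_I\|_1$, at least half of the $\ell_1$-norm of $\alpha$ lies on the support of $x_I$. By \eqref{nsp},
\[
\|\alpha\|_1\leq2F_\alpha(\lfloor r/2\rfloor)\leq\tfrac12\|\alpha\|_1+16\epsilon/\Delta .\qedhere
\]
\end{proof}

The design of \cite{kkmr22} has $p<n$ rows and independent Bernoulli entries of mean $\pi$, where $p\pi=\Theta(\log^2n)$. Assume $\pi\leq1/200$, and put $\Delta=1.01p\pi$ and $r=\lfloor1/(100\pi)\rfloor$. For $|S|\leq r$, the variable $|\mathcal N(S)|$ is binomial with mean at least $0.99p\pi|S|$. By the Chernoff bound, it is below $0.98p\pi|S|$ with probability $\exp(-\Omega(|S|\log^2n))$. Likewise, a column has more than $\Delta$ ones with probability $\exp(-\Omega(\log^2n))$. A union bound shows that the design is a $(\Delta,\Delta/32,r)$-expander with probability $1-o(1)$. Theorem~\ref{efficient} then handles sparsity $\Omega(p/\log^2n)$ and a constant fraction of erased rows, and it loses only $O(|B|/\log^2n)$ coordinates.

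\section{Conclusion and Future Work}

We showed that redundant analysis operators, however they are designed or learned, do not make the Lasso sample-efficient for all Gaussian designs. On one signal distribution they recover the signal only with exponentially small probability, and on a second instance they are limited to the slow prediction rate. We also obtained an efficient decoder for partial recovery under erasures.

These are unconditional statements about a class of estimators. We do not claim that our instances are computationally hard, and our bounds do not cover synthesis penalties with enlarged dictionaries, such as those of \cite{kkmr23}. Two further questions remain: whether constant sparsity can force a linear number of samples, and whether some covariance forces every preconditioned Lasso to a prediction rate polynomially slower than $m^{-1/2}$.

\begin{thebibliography}{99}

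\bibitem{lasso} R.~Tibshirani, Regression shrinkage and selection via the lasso, J. R. Stat. Soc. Ser. B 58 (1996) 267--288.

\bibitem{rwy} G.~Raskutti, M.~J. Wainwright, B.~Yu, Restricted eigenvalue properties for correlated Gaussian designs, J. Mach. Learn. Res. 11 (2010) 2241--2259.

\bibitem{zwj} Y.~Zhang, M.~J. Wainwright, M.~I. Jordan, Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators, Electron. J. Stat. 11 (2017) 752--799.

\bibitem{kkmr21} J.~A. Kelner, F.~Koehler, R.~Meka, D.~Rohatgi, On the power of preconditioning in sparse linear regression, in: IEEE Symp. Found. Comput. Sci., 2021.

\bibitem{kkmr24} J.~A. Kelner, F.~Koehler, R.~Meka, D.~Rohatgi, Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps, arXiv:2402.15409 (2024).

\bibitem{genlasso} R.~J. Tibshirani, J.~Taylor, The solution path of the generalized lasso, Ann. Statist. 39 (2011) 1335--1371.

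\bibitem{elad} M.~Elad, P.~Milanfar, R.~Rubinstein, Analysis versus synthesis in signal priors, Inverse Problems 23 (2007) 947--968.

\bibitem{yaghoobi} M.~Yaghoobi, S.~Nam, R.~Gribonval, M.~E. Davies, Constrained overcomplete analysis operator learning for cosparse signal modelling, IEEE Trans. Signal Process. 61 (2013) 2341--2355.

\bibitem{goujon} A.~Goujon, S.~Neumayer, P.~Bohra, S.~Ducotterd, M.~Unser, A neural-network-based convex regularizer for inverse problems, IEEE Trans. Comput. Imaging 9 (2023) 781--795.

\bibitem{kkmr22} J.~A. Kelner, F.~Koehler, R.~Meka, D.~Rohatgi, Distributional hardness against preconditioned Lasso via erasure-robust designs, arXiv:2203.02824 (2022).

\bibitem{caixu} J.-F. Cai, W.~Xu, Guarantees of total variation minimization for signal recovery, Inf. Inference 4 (2015) 328--353.

\bibitem{ahi} M.~Alekhnovich, E.~A. Hirsch, D.~Itsykson, Exponential lower bounds for the running time of DPLL algorithms on satisfiable formulas, J. Automat. Reason. 35 (2005) 51--72.

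\bibitem{berinde} R.~Berinde, A.~C. Gilbert, P.~Indyk, H.~Karloff, M.~J.~Strauss, Combining geometry and combinatorics: A unified approach to sparse signal recovery, in: Allerton Conf. Commun., Control, and Comput., 2008.

\bibitem{glw} V.~Guruswami, J.~R. Lee, A.~Wigderson, Euclidean sections of $\ell_1^N$ with sublinear randomness and error-correction over the reals, in: APPROX--RANDOM, 2008.

\bibitem{gmpt} O.~Gu\'edon, S.~Mendelson, A.~Pajor, N.~Tomczak-Jaegermann, Majorizing measures and proportional subsets of bounded orthonormal systems, Rev. Mat. Iberoam. 24 (2008) 1075--1095.

\bibitem{khotnaor} S.~Khot, A.~Naor, Nonembeddability theorems via Fourier analysis, Math. Ann. 334 (2006) 821--852.

\bibitem{celentano} M.~Celentano, A.~Montanari, Fundamental barriers to high-dimensional regression with convex penalties, Ann. Statist. 50 (2022) 170--196.

\bibitem{kkmr23} J.~A. Kelner, F.~Koehler, R.~Meka, D.~Rohatgi, Feature adaptation for sparse linear regression, Advances Neural Inf. Process. Syst. 36 (2023).

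\end{thebibliography}

\section*{Supplementary Material}

\subsection*{Proof of Lemma~\ref{existence}}

\begin{proof}
Draw $\Delta$ independent uniformly random orderings of $[n]$, and cut each into $\lceil n/s\rceil$ consecutive blocks of size at most $s$. Let the rows of $M$ be the indicator vectors of all these blocks. Each column then has exactly $\Delta$ ones.

Fix a set $S$ of size $t\leq n/2$, and reveal the $\Delta t$ positions of its elements one at a time. Call a position a \emph{repeat} if its block has already been hit. Given the past, this happens with probability at most $st/(n-t)\leq2st/n$. The number of repeats is $\Delta t-|\mathcal N(S)|$. So the probability that some set of size $t$ has $|\mathcal N(S)|<(\Delta-2)t$ is at most
\[
\binom nt\,2^{\Delta t}\Big(\frac{2st}n\Big)^{2t}\leq\Big(12\cdot2^\Delta s^2\,\frac tn\Big)^t .
\]
With $\delta_0=(48\cdot2^\Delta s^2)^{-1}$, this is at most $4^{-t}$ for $t\leq\delta_0n$. The sum over $t\geq1$ is less than one.
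\end{proof}

\subsection*{Proof of Lemma~\ref{spread}}

\begin{proof}
Order $I$ by decreasing $|\alpha_i|$, and let $S_0$ consist of its first $\min\{t,|I|\}$ elements. Let $J_0=J\cap\mathcal N(S_0)$, and let $S'$ be the union of the supports of the rows in $J_0$. Then $S_0\subset S'\subset I$ and $|S'|\leq\Delta st$.

For $i\in S_0$, let $c_i$ count the rows in $J_0$ that contain both $i$ and an earlier element. By \eqref{collisions}, the sum of $c_i$ over the first $t'$ elements of $S_0$ is at most $ht'$, for every $t'\leq|S_0|$. Summation by parts gives $\sum_{i\in S_0}c_i|\alpha_i|\leq hF_\alpha(t)$. In each row, the absolute value of a sum is at least that of its first term minus those of the other terms. Since each column has at least $\Delta/2$ ones in $J$,
\[
\sum_{j\in J_0}\Big|\sum_{i\in S_0}M_{ji}\alpha_i\Big|\geq\sum_{i\in S_0}\Big(\frac\Delta2-2c_i\Big)|\alpha_i|\geq\Big(\frac\Delta2-2h\Big)F_\alpha(t)\geq\frac\Delta4F_\alpha(t).
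\]

Split $S'\setminus S_0$ into consecutive blocks $S_1,S_2,\dots$ of size $t$, the last possibly smaller. Every row in $J_0$ meets $S_0$. Applying \eqref{collisions} to $S_0\cup S_\nu$ therefore shows that $M$ has at most $2ht$ ones in $J_0\times S_\nu$, for each $\nu\geq1$. The entries of $\alpha$ in $S_\nu$ have magnitude at most $\|\alpha_{S_{\nu-1}}\|_1/t$. Hence
\[
\sum_{j\in J_0}\Big|\sum_{i\in I\setminus S_0}M_{ji}\alpha_i\Big|\leq2h\|\alpha_{S'}\|_1\leq2hF_\alpha(\Delta st).
\]
The triangle inequality now gives $\frac\Delta4F_\alpha(t)\leq\|M'\alpha\|_1+2hF_\alpha(\Delta st)$, which is \eqref{growth}. Finally, \eqref{nsp} follows from $h\leq\Delta/32$ and $F_\alpha\leq\|\alpha\|_1$.
\end{proof}

\end{document}
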